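# Sharp Bias Bounds for Wavelet Regression with Convex-Contoured Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** A depth-weighted wavelet estimator weights each observation by its depth in the joint sample of covariates and responses. For many depths these weights have convex upper level sets. This paper determines how small the bias of any weights with this property can be, for a uniform design on $[0,1]^d$ and standard normal errors. Robustness is measured by a bound $\Gamma$ on the contribution of one observation relative to the mean weight. Let $d_*=\min(d,2)$. For every $0<\beta<d_*$, an explicit regression function of Hölder smoothness $\beta$ forces a bias of at least $\exp\{-d_*\Gamma^2/(2(d_*-\beta))-O(\Gamma)\}$. New weights attain this exponent over the whole Hölder ball. For large $\Gamma$ they remove the bias exactly when $\beta\ge d_*$. Thus the threshold is one derivative for one covariate and two derivatives for several covariates. The lower bound extends to weights chosen from the data. Below the threshold, no depth with convex contours and no nondecreasing weight function can make the estimator consistent on the Hölder ball while $\Gamma$ stays bounded.

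**Keywords** Nonparametric regression, Wavelet, Statistical depth, Quasi-concavity, Lower bound

**MR(2020) Subject Classification** 62G08, 62G35, 62G20, 52A41

## 1 Introduction

Consider independent observations from the regression model
$$Y_i=r(X_i)+\varepsilon_i,\quad i=1,\dots,n, \tag{1}$$
where $X_i$ is uniform on $\Omega=[0,1]^d$ and $\varepsilon_i\sim N(0,1)$ is independent of $X_i$. These assumptions hold throughout.

To protect the wavelet estimator of Antoniadis, Gregoire and McKeague [1] against outliers, Lin [2] proposed, for $d=1$, the estimator
$$\hat r(t)=\frac{\sum_{i=1}^n Y_i\,W(X_i,Y_i)E_m(t,X_i)}{\sum_{i=1}^n W(X_i,Y_i)E_m(t,X_i)}. \tag{2}$$
Here $E_m$ is a wavelet kernel and $W=\omega(D(\cdot,F_n))$ is a nondecreasing function of the projection depth in the joint sample, as in Zuo, Cui and He [3]. In [2], robustness is derived from a bound on $|y|W(x,y)$, and consistency is asserted for Hölder functions of Sobolev smoothness above $1/2$.

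The projection, halfspace and Mahalanobis depths all have convex upper level sets (see Zuo and Serfling [4]). It is well recognized that such sets adapt poorly to curved data clouds. This has motivated the local constructions of Paindaveine and Van Bever [5] and of Hallin, Lu, Paindaveine and Šiman [6]. Local medians (Brown, Cai and Zhou [7]) and density-based weights (Shulman [8]) avoid joint depth altogether. None of these works decides whether a better convex-contoured depth could make (2) robust and consistent, and we know of no lower bound for this class of weights. The lower bound of Chen, Koehler, Moitra and Yau [9] concerns a different restriction, convexity of the loss in linear regression.

We show that the answer changes at smoothness $\min(d,2)$, and we find the exact exponent of the least bias below this threshold. In particular, the consistency statement of [2] fails under its smoothness conditions. Changing the depth or the weight function cannot restore it as long as the contours stay convex and the sensitivity, defined below, stays bounded.

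Section 2 defines the weights, their sensitivity and their bias. Section 3 states the lower bound and the matching upper bound, and Section 4 transfers both to the estimator (2). Section 5 gives the regression function behind the lower bound. Section 6 contains the proofs.

## 2 Weights with Convex Contours

A *weight* is a bounded Borel function $w:\Omega\times\mathbf R\to[0,\infty)$ that is quasi-concave, meaning that every set $\{w>\lambda\}$ is convex. This includes $\omega(D(\cdot,F))$ whenever $D$ has convex upper level sets and $\omega$ is bounded, nonnegative and nondecreasing. No continuity or invariance is assumed. Depths with nonconvex contours, such as the sample simplicial depth, are not covered.

Let $\phi$ be the standard normal density, and put
$$M_w(x,\theta)=\int w(x,y)(y-\theta)\phi(y-\theta)\,dy,$$
$$B_w(x)=M_w(x,r(x)),\qquad g_w(x)=\int w(x,y)\phi(y-r(x))\,dy.$$
Where $g_w>0$, the population version of (2) is $r_w=r+B_w/g_w$. When $Ew(X,Y)>0$, define
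$$\gamma(w)=\frac{\sup_{x,y}(1+|y|)w(x,y)}{Ew(X,Y)},\qquad
\operatorname{bias}(w)=\frac{\int_\Omega|B_w|}{\int_\Omega g_w}. \tag{3}$$

The *sensitivity* $\gamma(w)$ bounds what one observation can contribute to the two sums in (2), apart from the kernel factor and relative to the mean weight. It is an analogue of Hampel's gross-error sensitivity [10] with the weight held fixed. The bias is the average of $|r_w-r|$ with density proportional to $g_w$. It is therefore at most $\sup|r_w-r|$, and also at most $\gamma(w)\int_{\{g_w>0\}}|r_w-r|$.

For $0<\beta\le2$ and $L>0$, the Hölder ball $\Sigma(\beta,L)$ consists of the restrictions to $\Omega$ of functions $r$ on $\mathbf R^d$ such that $|r|\le L$ and

- $|r(x)-r(x')|\le L|x-x'|^\beta$, if $\beta\le1$;
- $|\nabla r|\le L$ and $|\nabla r(x)-\nabla r(x')|\le L|x-x'|^{\beta-1}$, if $\beta>1$.

Finally, set
$$d_*=\min(d,2),\qquad \kappa=\frac{d_*}{2(d_*-\beta)}\quad(\beta<d_*).$$
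The positive constants $c,C$ may change from line to line. They depend only on $d,\beta,L$ and, where it occurs, the kernel.

## 3 Robustness and Bias

**Theorem 1** *Let $0<\beta<d_*$ and $L>0$. There is a function $r_0\in\Sigma(\beta,L)$ such that, in model* (1) *with $r=r_0$, for every $\Gamma\ge1$ and every weight with $\gamma(w)\le\Gamma$,*
$$\operatorname{bias}(w)\ge\exp(-\kappa\Gamma^2-C\Gamma).$$

**Theorem 2** *Let $0<\beta\le2$ and $L>0$. There is a $\Gamma_0$ such that, in model* (1) *with any $r\in\Sigma(\beta,L)$ and for every $\Gamma\ge\Gamma_0$, some weight satisfies $\gamma(w)\le\Gamma$, $g_w\ge1/2$ and*
$$\sup_\Omega|r_w-r|\le\exp(-\kappa\Gamma^2+C\Gamma)\ \text{ if }\beta<d_*,\qquad r_w=r\ \text{ if }\beta\ge d_*.$$

**Remark** (a) For large $\Gamma$, the two theorems give
$$\sup_{r\in\Sigma(\beta,L)}\ \inf_{\gamma(w)\le\Gamma}\operatorname{bias}(w)=
\begin{cases}\exp(-\kappa\Gamma^2+O(\Gamma)),&\beta<d_*,\\ 0,&\beta\ge d_*.\end{cases}$$
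With one covariate, every Lipschitz function has an unbiased weight of finite sensitivity. With two covariates, some continuously differentiable functions have none.

(b) Convexity is the cause of the lower bound. The function $\mathbf 1\{|y-r(x)|\le1\}$ has zero bias and sensitivity at most $2L+4$, but in general it is not quasi-concave.

(c) The weights of Theorem 2 depend on $r$, as a depth depends on the underlying distribution. We do not claim that they come from a standard depth. Theorem 3(b) shows that knowledge of $r$ is not needed.

## 4 Asymptotic Properties

We use two conditions:

(i) $|E_m(t,x)|\le C2^{md}$, $E_m(t,x)=0$ for $|t-x|>C2^{-m}$, and $\int_{\mathbf R^d} E_m(t,x)dx=1$.

(ii) $N_n=\min(2^m,n2^{-md})\to\infty$.

Condition (i) holds for the Haar and Daubechies kernels and their tensor products. For a weight with positive sample mean, let $\gamma_n(W)$ be the sensitivity in (3) with $EW$ replaced by that mean. The loss is
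$$\mathcal L(\hat r)=\int_\Omega\min\{1,|\hat r(t)-r(t)|\}\,dt,$$
where the integrand is $1$ if the denominator of (2) vanishes.

**Theorem 3** *Assume model* (1) *and conditions* (i) *and* (ii).

(a) *Let $0<\beta<d_*$ and $r=r_0$. Let $\Gamma_n\ge1$ be numbers with $\Gamma_n^2=o(\log N_n)$. With probability tending to one, simultaneously for all weights $W$ with $\gamma_n(W)\le\Gamma_n$,*
$$\mathcal L(\hat r)\ge\exp(-\kappa\Gamma_n^2-C\Gamma_n).$$

(b) *Fix $0<\beta\le2$, $L>0$ and $\Gamma\ge\Gamma_0$. There are weights $W_n$, determined by the data and by $\beta,L,\Gamma$, such that for every $r\in\Sigma(\beta,L)$ we have $P(\gamma_n(W_n)\le\Gamma)\to1$ and*
$$\mathcal L(\hat r)\le\exp(-\kappa\Gamma^2+C\Gamma)+o_P(1)\ \text{ if }\beta<d_*,\qquad \mathcal L(\hat r)=o_P(1)\ \text{ if }\beta\ge d_*.$$

**Remark** (a) In part (a) the depth and the weight function may depend on $n$, on the data and even on $r$. Bounded sensitivity excludes consistency at $r_0$. If $2^m\asymp n^a$ with $0<a<1/d$, then sensitivity $o(\sqrt{\log n})$ excludes every polynomial rate at $r_0$.

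(b) The weights of [2] have bounded sensitivity with probability tending to one. Indeed, $\omega(s)\le Ms$, and projection on the $y$-axis gives
$$D((x,y),F_n)\le\big(1+|y-\operatorname{med}Y_i|/\operatorname{mad}Y_i\big)^{-1}.$$
By the Glivenko–Cantelli theorem for halfspaces, the projected medians are bounded and the projected MADs are bounded away from zero, uniformly in the direction. Since $\omega(s)>0$ for $s>0$, the mean weight is bounded away from zero as well.

For $d=1$ and $1/2<\nu<\beta<1$, the function $r_0$ is Hölder and lies in $H^\nu[0,1]$. Pointwise consistency would imply $\mathcal L(\hat r)=o_P(1)$, so the conclusion of Theorem 2 of [2] fails at $r_0$. The proof there identifies the joint depth with the conditional depth, in its display (14).

## 5 An Example

Let $\psi(x)=\cos2\pi x_1+\frac12\cos2\pi x_2$, omitting the second term when $d=1$. The function in Theorem 1 is the Weierstrass-type series
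$$r_0(x)=c_0\sum_{k\ge1}k^{-2}b^{-k\beta}\psi(b^kx), \tag{4}$$
with a large integer $b$ and a small $c_0>0$. Its essential property is that it oscillates at every point, at every small scale and in every direction of the first $d_*$ coordinates. Write $\mathbb B(x,h)$ for the closed ball with centre $x$ and radius $h$.

**Lemma 1** *Let $0<\beta<d_*$. For suitable $b$ and $c_0$ we have $r_0\in\Sigma(\beta,L)$, and there are $c_1\in(0,1/2)$, $h_0>0$ and $L_1\ge L$ with the following property. Let $x\in\mathbf R^d$, let $v$ be a unit vector in the span of the first $d_*$ axes, and let $0<h<h_0$. Then there are points $z_i=x+s_iv$ with $-h/2\le s_1<s_2<s_3\le h/2$, a sign $\sigma$ and an affine function $\theta$ such that*
$$(-1)^i\sigma\,(r_0-\theta)\ge \frac{c_1h^\beta}{\log^2(1/h)}\quad\text{on }\mathbb B(z_i,c_1h),\quad i=1,2,3.$$
*Moreover, $|\theta|\le L_1$ on $\mathbb B(x,1)$, $|\nabla\theta|\le L_1$, and $\theta$ is constant if $\beta<1$.*

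The proof of Theorem 1 compares two estimates. If the bias is small, the function $M_w(z,\theta(z))$ inherits these oscillations, with amplitude at least about $e^{-\Gamma^2/2}h^\beta$. On the other hand, convex contours force this function to be affine up to about $h^{d_*}$ on many cells of length $h$. The two estimates conflict once $h^{d_*-\beta}$ falls below $e^{-\Gamma^2/2}$.

## 6 Proofs

*Proof of Lemma 1* Put $a_k=k^{-2}b^{-k\beta}$. The inequality $\min(1,u)\le u^s$ for $0<s\le1$, applied termwise to (4) when $\beta\le1$ and to its gradient when $\beta>1$, shows that $r_0\in\Sigma(\beta,L)$ for small $c_0$.

The function $s\mapsto\psi(x+sv)$ is not constant, because the two amplitudes differ. Being almost periodic, it is not monotone. So there are $s_1<s_2<s_3$, a sign $\sigma$ and a level $|\theta_0|\le3/2$ with $(-1)^i\sigma(\psi(x+s_iv)-\theta_0)>0$. These inequalities persist for nearby $(x,v)$. By periodicity and compactness, there are $D\ge1$ and $c>0$, independent of $b$, such that we can always arrange
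$$|s_i|\le D,\qquad (-1)^i\sigma(\psi-\theta_0)\ge3c\ \text{ on }\mathbb B(x+s_iv,c).$$

Choose $k$ with $2Db^{-k}\le h<2Db^{1-k}$, apply this at $b^kx$, and rescale by $b^{-k}$. We now bound the other terms of the sum in (4) on the three resulting balls.

The terms with index above $k$ total at most $\frac32a_k\sum_{i\ge1}b^{-i\beta}$. Let $j_*=1$ if $\beta<1$, and $j_*=2$ otherwise. The sum of the terms with index below $k$ differs from its Taylor polynomial $P$ of degree $j_*-1$ at $x$ by at most
$$C\sum_{j<k}a_jb^{j_*(j-k)}\le Ca_k\sum_{i\ge1}(1+i)^2b^{-i(j_*-\beta)},$$
with $C$ independent of $b$. For large $b$, each of the two errors is at most $ca_k$.

Take $\theta=c_0(P+a_k\theta_0)$. It is bounded at $x$, and for $\beta\ge1$ its gradient is at most $C\sum j^{-2}$. Since $a_k\asymp h^\beta/\log^2(1/h)$, the lemma follows. $\square$

The next lemma concerns a single vertical section of a weight.

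**Lemma 2** *Let $\Gamma\ge6$. Let $u\ge0$ be quasi-concave on $\mathbf R$, with $(1+|y|)u(y)\le\Gamma$, and suppose that $\{u>1-2/\Gamma\}$ has length at least $\Gamma^{-2}$. Put $M(\theta)=\int u(y)(y-\theta)\phi(y-\theta)dy$. There is a $C_2=C_2(L_1)$ such that, with $\tau=e^{-\Gamma^2/2-C_2\Gamma}$, for all $\theta,\theta'\in[-L_1,L_1]$,*
$$\operatorname{sign}(\theta-\theta')M(\theta')\ge\tau|\theta-\theta'|-e^{C_2\Gamma}|M(\theta)|.$$

*Proof* For $0<\lambda<\sup u$, let $y_\lambda^-\le y_\lambda^+$ be the endpoints of $\{u>\lambda\}$. Since $y\phi(y)=-\phi'(y)$,
$$M(\theta)=\int_0^{\sup u}\big[\phi(y_\lambda^--\theta)-\phi(y_\lambda^+-\theta)\big]d\lambda. \tag{5}$$
The nested intervals $[y_\lambda^-,y_\lambda^+]$ have a common point $y_0$, and $|y_0|\le2\Gamma$. After division by $\phi(y_0-\theta)$, the integrand in (5) has $\theta$-derivative
$$-\frac{(y_0-y_\lambda^-)\phi(y_\lambda^--\theta)+(y_\lambda^+-y_0)\phi(y_\lambda^+-\theta)}{\phi(y_0-\theta)}\le0.$$
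For $1-3/\Gamma<\lambda<1-2/\Gamma$ we have $|y_\lambda^\pm|\le\Gamma+6$ and $y_\lambda^+-y_\lambda^-\ge\Gamma^{-2}$. Hence, for $-L_1\le\theta_1<\theta_2\le L_1$,
$$\frac{M(\theta_1)}{\phi(y_0-\theta_1)}-\frac{M(\theta_2)}{\phi(y_0-\theta_2)}\ge\Gamma^{-3}\phi(\Gamma+6+L_1)\int_{\theta_1}^{\theta_2}\frac{dt}{\phi(y_0-t)}.$$
Apply this with $\{\theta_1,\theta_2\}=\{\theta,\theta'\}$ and multiply by $\phi(y_0-\theta')$. Any two values of $\phi(y_0-\cdot)$ on $[-L_1,L_1]$ have ratio at most $e^{C\Gamma}$, which gives the claim. $\square$

For several covariates we need directions in which a quasi-concave function changes only to second order. The rectangles below play the role that Macbeath regions play for a single convex body in the cap coverings of Bárány and Larman [11].

**Lemma 3** *Let $p:\mathbf R^2\to[0,1]$ be quasi-concave and vanish outside $S=[0,1]^2$. Let $h$ be small, and put $A=C_0\log(1/h)$ and $\Lambda=16A^2$, where $C_0$ is a large absolute constant. There are a set $G\subset S$ of area at least $1/2$ and orthonormal pairs $(v_x,\nu_x)$ such that the rectangles*
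$$R_\ell(x)=\{x+sv_x+u\nu_x:|s|\le\ell,\ |u|\le\ell^2\}$$
*satisfy the following for all $x,x'\in G$:*

(a) *$p(z)\le p(x)$ whenever $(z-x)\cdot\nu_x>0$;*

(b) *$p\ge p(x)-\Lambda\ell^2$ on $R_\ell(x)$ for all $\ell\ge h$;*

(c) *if $h\le\ell\le1$ and $R_\ell(x)$ meets $R_\ell(x')$, then $R_\ell(x')\subset R_{\Lambda\ell}(x)$.*

*Proof* (i) *The directions.* For $x\in S$, let $U_x=\{p>p(x)\}$ if this set is nonempty, and $U_x=\{0\}$ otherwise. Put
$$K_x=\{z\in S:\ p(z)\ge p(x),\ \operatorname{dist}(z,U_x)\le\operatorname{dist}(x,U_x)\}.$$
These sets are convex and totally ordered by inclusion, and $K_x$ contains both $x$ and $\{p>p(x)\}$.

The point $x$ is not interior to $K_x$. This is clear if $\operatorname{dist}(x,U_x)>0$. Otherwise $K_x\subset\overline{U_x}$, and $x\notin\operatorname{int}U_x=\operatorname{int}\overline{U_x}$. Let $\nu_x$ be an outer unit normal of $K_x$ at $x$, and let $v_x\perp\nu_x$. Then (a) holds.

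(ii) *The set $G$.* Give the halfplanes $\Pi=\{z:z\cdot(\cos\vartheta,\sin\vartheta)\ge t\}$ with $|t|\le2$ the measure $d\vartheta\,dt$, of total mass $8\pi$. Let $\mu_\eta(x)$ be the measure of those with $x\in\Pi$ and $|\Pi\cap K_x|\le\eta$.

For fixed $\Pi$, all such points $x$ lie in the union of a chain of convex sets of area at most $\eta$. This union has area at most $\eta$, since every polygon with vertices in it lies in one member of the chain. The relation $z\in K_x$ is jointly measurable, because $\operatorname{dist}(z,\{p>\lambda\})$ is continuous in $z$ and monotone in $\lambda$. Fubini's theorem therefore gives
$$\int_S\mu_\eta(x)\,dx\le8\pi\eta.$$
Also, the points of a convex subset of $S$ within distance $\rho$ of its boundary have area at most $4\rho$. Integrating over the level sets of $p$ gives
$$\int_S\Big(p(x)-\inf_{\mathbb B(x,\rho)}p\Big)dx\le4\rho.$$
Apply Markov's inequality at $O(\log(1/h))$ dyadic scales. For large $C_0$ we obtain a set $G$ of area at least $1/2$ on which
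$$\mu_{2A\ell^3}(x)<A^2\ell^3/32\quad\text{for }\ell=2^jh\le1/A,\ j\ge0, \tag{6}$$
$$p\ge p(x)-A\rho\ \text{ on }\mathbb B(x,\rho)\quad\text{for all }\rho\ge h^2. \tag{7}$$

(iii) *Flatness of $K_x$.* Fix $x\in G$ and use the coordinates $(s,u)$, so that $0\in K_x\subset\{u\le0\}$. Let $\ell$ be as in (6). We claim that $K_x$ contains a point $(\ell,u)$ with $u\ge-A\ell^2$.

If not, convexity shows that each point of $K_x$ with $s\ge\ell$ has $u<-A\ell s$. Consider the halfplanes
$$\{u\ge-\delta-ks\},\qquad A\ell/4\le k\le A\ell/2,\quad0\le\delta\le A\ell^2/4.$$
Each contains $x$ and meets $K_x$ only inside $[-\ell,\ell]\times[-A\ell^2,0]$, which has area $2A\ell^3$. Their measure is $\iint(1+k^2)^{-3/2}dk\,d\delta\ge A^2\ell^3/32$, contrary to (6).

The same argument applies at $-\ell$. Using convexity between dyadic scales, we conclude that for $h\le\ell\le1/(4A)$ there are points
$$x\pm2\ell v_x+u_\pm\nu_x\in K_x,\qquad|u_\pm|\le8A\ell^2. \tag{8}$$

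(iv) *Proof of* (b). The claim is trivial for $\ell>1/(4A)$. Otherwise let $(s,u)\in R_\ell(x)$. By (8), $K_x$ contains a point $(2s,u')$ with $|u'|\le8A\ell^2$. Now $(s,u)$ is the midpoint of this point and $(0,2u-u')$, and the latter is within $10A\ell^2$ of $x$. By (7) and quasi-concavity, $p\ge p(x)-10A^2\ell^2$ at $(s,u)$.

(v) *Proof of* (c). Let $z_0$ lie in both rectangles. We first show that
$$|v_{x'}\cdot\nu_x|=|v_x\cdot\nu_{x'}|\le10A\ell.$$
We may assume $\ell\le1/(4A)$ and, by symmetry, $K_{x'}\subset K_x$. The two points (8) for $x'$ have the form $z_0+s_\pm v_{x'}+u'_\pm\nu_{x'}$, with $\pm s_\pm\ge\ell$ and $|u'_\pm|\le9A\ell^2$. They lie in $K_x$, and $(z_0-x)\cdot\nu_x\ge-\ell^2$. Hence $s_\pm\,v_{x'}\cdot\nu_x\le10A\ell^2$ for both signs, which proves the bound.

It follows that every $z\in R_\ell(x')$ satisfies $|(z-x)\cdot v_x|\le5\ell$ and $|(z-x)\cdot\nu_x|\le23A\ell^2$. This gives (c). $\square$

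For a function $F$ on a convex set $T$, measure its deviation from affinity by the seminorm
$$\operatorname{dev}(F,T)=\sup_{z,z'\in T,\ 0\le t\le1}|F(tz+(1-t)z')-tF(z)-(1-t)F(z')|.$$
A *cell* is an interval of length $2h$ if $d_*=1$, and a rectangle with sides $2h$ and $h^2$ if $d_*=2$.

**Lemma 4** *Let $w:[0,1]^{d_*}\times\mathbf R\to[0,1]$ be quasi-concave, and let $h$ be small. There are disjoint cells in $[0,1]^{d_*}$, of total measure at least $\log^{-C}(1/h)$, such that each cell $T$ satisfies*
$$\operatorname{dev}\big(M_w(\cdot,\theta(\cdot)),T\big)\le h^{d_*}\log^C(1/h)$$
*for all affine $\theta$ with $|\theta|\le L_1$ on $T$ and $|\nabla\theta|\le L_1$. When $d_*=1$, $\theta$ is required to be constant.*

*Proof* Suppose first that $d_*=1$, and take $\lfloor1/(2h)\rfloor$ consecutive cells. Each $w(\cdot,y)$ is unimodal, so its total variation is at most $2$. Therefore
$$\sum_T\ \sup_{|\theta|\le L_1}\operatorname{osc}_TM_w(\cdot,\theta)\le2\int\sup_{|\theta|\le L_1}|y-\theta|\phi(y-\theta)\,dy\le C.$$
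At least half of the summands are at most $Ch$, and we keep those cells.

Now let $d_*=2$, and put $H=\log(1/h)$. Setting $w=0$ for $|y|>H$ changes $M_w$ by at most $2\phi(H-L_1)\le h^2$, so we assume this has been done. Apply Lemma 3 to $p(x)=\sup_yw(x,y)$, extended by zero.

(i) *The cells.* Let $\mathcal X$ be a maximal subset of $G\cap[2h,1-2h]^2$ whose rectangles $R_h(x)$ are disjoint. Let $T_x$ be the half of $R_h(x)$ where $u>0$. By (c), the rectangles $R_{\Lambda h}(x)$, $x\in\mathcal X$, cover a set of area at least $1/4$. Thus
$$\sum_{x\in\mathcal X}|T_x|\ge1/(8\Lambda^3). \tag{9}$$

(ii) *The levels.* On the convex set $P_\lambda=\{p>\lambda\}$, let $y_\lambda^\pm(z)$ be the endpoints of $\{y:w(z,y)>\lambda\}$. The functions $y_\lambda^-$ and $-y_\lambda^+$ are convex and bounded in absolute value by $H$. As in (5), $M_w(z,\theta(z))=\int_0^1F_\lambda(z)d\lambda$, where
$$F_\lambda=\phi(y_\lambda^--\theta)-\phi(y_\lambda^+-\theta)\ \text{ on }P_\lambda,\qquad F_\lambda=0\ \text{ elsewhere}.$$
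Fix $x\in\mathcal X$. If $\lambda\ge p(x)$, then $F_\lambda=0$ on $T_x$ by (a). The levels with $0<p(x)-\lambda\le37\Lambda^3h^2$ contribute at most $C\Lambda^3h^2$ to the deviation. Each remaining pair $(x,\lambda)$ has a *scale* $\ell=2^jh\in[h,1]$, defined by
$$37\Lambda^3\ell^2<p(x)-\lambda\le148\Lambda^3\ell^2.$$

For each scale choose a maximal set $\mathcal X_\ell\subset\mathcal X$ whose rectangles $R_\ell$ are disjoint. It has at most $C\ell^{-3}$ elements. Assign to every $x\in\mathcal X$ a *parent* $x'\in\mathcal X_\ell$ such that $R_\ell(x')$ meets $R_\ell(x)$, and put $Q=R_{\Lambda\ell}(x')$.

By (c), $R_\ell(x)\subset Q$. By (b) and (c), applied in both directions, $|p(x)-p(x')|\le\Lambda^3\ell^2$. If $(x,\lambda)$ has scale $\ell$, then on the concentric dilate $6Q\subset R_{6\Lambda\ell}(x')$ we have $p\ge p(x)-37\Lambda^3\ell^2>\lambda$. Consequently
$$6Q\subset P_\lambda,\qquad p(x')-149\Lambda^3\ell^2\le\lambda\le p(x'). \tag{10}$$

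(iii) *One parent and one level.* Fix $\ell,x',\lambda$. Consider those $x$ with parent $x'$ for which $(x,\lambda)$ has scale $\ell$, assuming there is at least one. Put $t=h/\ell$, and use affine coordinates in which $Q=[-1,1]^2$. Since $T_x\subset x+t(Q-x)$, each $T_x$ has diameter at most $2t$ in the maximum norm.

Let $f$ be $y_\lambda^-$ or $-y_\lambda^+$. By (10), $f$ is convex on $[-6,6]^2$, hence $2H$-Lipschitz on $[-5,5]^2$. In particular $\operatorname{osc}_{T_x}f\le CHt$. Define
$$\Delta(z)=\sum_{k=1}^2\big[f(z+4te_k)+f(z-4te_k)-2f(z)\big]\ge0.$$
For $z\in T_x$, subtract from $f$ a supporting affine function at $z$. The difference is convex and nonnegative. It is at most $\Delta(z)$ at the four points $z\pm4te_k$, whose convex hull contains $T_x$. Hence $\operatorname{dev}(f,T_x)\le\Delta(z)$ for every $z\in T_x$.

Integrating a second difference along its coordinate leaves two integrals of first differences over intervals of length $4t$. Therefore $\int_Q\Delta\le CHt^2|Q|$, and since the cells are disjoint,
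$$\sum_x|T_x|\operatorname{dev}(f,T_x)\le CHt^2|Q|.$$
This inequality is affine invariant, so it holds in the original coordinates.

By Taylor's formula, $\operatorname{dev}(\phi\circ F,T)\le C\operatorname{dev}(F,T)+C(\operatorname{osc}_TF)^2$ for any $F$. Since $\theta$ is affine and $\operatorname{osc}_{T_x}\theta\le Ch\le Ct$, we obtain
$$\sum_x|T_x|\sup_\theta\operatorname{dev}(F_\lambda,T_x)\le CH^2t^2|Q|\le CH^2\Lambda^3h^2\ell.$$

(iv) *Summation.* Integrate over the interval of levels in (10). Then sum over at most $C\ell^{-3}$ parents and $O(H)$ scales. This gives
$$\sum_{x\in\mathcal X}|T_x|\sup_\theta\operatorname{dev}\big(M_w(\cdot,\theta(\cdot)),T_x\big)\le CH^3\Lambda^6h^2.$$
By (9), the supremum is at most $CH^3\Lambda^9h^2$ for at least half of the cells. Since $\Lambda=O(H^2)$, these cells have the required properties. $\square$

*Proof of Theorem 1* The class of admissible weights grows with $\Gamma$, so it suffices to treat large $\Gamma$. Normalize $w$ so that $Ew=1$. Then $(1+|y|)w\le\Gamma$.

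Let $E$ be the set of $x\in\Omega$ for which $\{y:w(x,y)>1-2/\Gamma\}$ has length at least $\Gamma^{-2}$. It is convex, because the length of the vertical sections of a convex set is concave on its projection. We have $g_w\le\Gamma$ on $E$ and $g_w\le1-1/\Gamma$ off $E$, so $|E|\ge\Gamma^{-2}$.

The volume of a convex subset of $\Omega$ is at most $2d$ times its inradius. Hence $E$ contains an axis-parallel cube $\Omega'$ of side $\rho\ge c\Gamma^{-2}$. Lemma 2 applies to $w(z,\cdot)$ for every $z\in\Omega'$.

Define $h$ and $\delta$ by
$$h^{d_*-\beta}=\tau e^{-2\Gamma},\qquad\delta=h^\beta e^{-\Gamma}.$$
Then $\log(1/h)=O(\Gamma^2)$ and $\tau\delta=e^\Gamma h^{d_*}$. Fix the last $d-d_*$ coordinates, rescale the corresponding slice of $\Omega'$ to the unit cube, and apply Lemma 4 to $w/\Gamma$. In the original coordinates each resulting cell $T$ has length $2\rho h$.

Apply Lemma 1 at the centre of $T$, along its long axis, with $\rho h$ in place of $h$. Let $F(z)=M_w(z,\theta(z))$. For large $\Gamma$,
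$$(-1)^i\sigma(r_0-\theta)\ge\delta\ \text{ on }\mathbb B(z_i,c_1\rho h),\qquad \operatorname{dev}(F,T)\le\Gamma h^{d_*}\log^C(1/h)\le\tau\delta.$$

Let $V$ be the cell $T$ translated to have centre $0$ and shortened to length $c_1\rho h$. Then $z_i+V\subset T\cap\mathbb B(z_i,c_1\rho h)$ and $|V|=c_1|T|/2$. For $\xi\in V$, Lemma 2 gives
$$(-1)^i\sigma F(z_i+\xi)\ge\tau\delta-e^{C_2\Gamma}|B_w(z_i+\xi)|,\quad i=1,2,3.$$
Write $z_2=tz_1+(1-t)z_3$, and add these inequalities with coefficients $t$, $1$ and $1-t$. The left side is at most $\operatorname{dev}(F,T)\le\tau\delta$, so
$$\sum_{i=1}^3|B_w(z_i+\xi)|\ge e^{-C_2\Gamma}\tau\delta.$$
Integration over $V$ yields $\int_T|B_w|\ge ce^{-C_2\Gamma}\tau\delta|T|$. Sum over the cells and integrate over the slices:
$$\int_\Omega|B_w|\ge c\rho^d\log^{-C}(1/h)\,e^{-C_2\Gamma}\tau\delta\ge e^{-C\Gamma}h^{d_*}\ge\exp(-\kappa\Gamma^2-C\Gamma).\qquad\square$$

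We turn to the constructions. Case (A) below uses the familiar device of restoring concavity by subtracting a quadratic, as in the theory of differences of convex functions (Hartman [12]). Case (B) saves one derivative when $d=1$.

**Lemma 5** *Let $H$ be large and $\alpha=\exp(-H^2/2+(L+2)H)$. Suppose that $|q|\le L$ on $\Omega$ and that either*

(A) *$\sup|\nabla q|^2+\operatorname{Lip}(\nabla q)\le1/(\alpha H^3)$, or*

(B) *$d=1$ and $\operatorname{Lip}(q)\le1/(\alpha H^3)$.*

*Then there is a weight $w$ that equals $1+O(1/H)$ on $\Omega\times[-H,H']$ and vanishes elsewhere, with $H\le H'\le H+2L+1$, such that*
$$|M_w(x,\theta)|\le C\alpha|\theta-q(x)|\qquad(x\in\Omega,\ |\theta|\le L). \tag{11}$$

*Proof* (A) Let $\mu(\xi)$ be the mean of the density proportional to $\exp(-(1+\alpha)y^2/2+\xi y)$ on $[-H,H]$. If $Z_\xi$ is normal with mean $\xi/(1+\alpha)$ and variance $1/(1+\alpha)$, then
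$$\mu(\xi)=\frac{\xi}{1+\alpha}+\frac d{d\xi}\log P(|Z_\xi|\le H).$$
For $|\xi|\le L+1$, the probability $P(|Z_\xi|>H)$ and its first three derivatives are $O(H^3e^{-(H-L-1)^2/2})=O(\alpha)$. Hence $\mu(\xi)-\xi$ is $O(\alpha)$ in $C^2[-L-1,L+1]$, and $\chi(\theta)=\mu^{-1}(\theta)-\theta$ is $O(\alpha)$ in $C^2[-L,L]$.

Put $f=\chi\circ q$ and
$$w(x,y)=\mathbf 1\{|y|\le H\}\exp\big(-|x|^2/H-\alpha y^2/2+f(x)y\big).$$
By (A), $|\nabla f|^2\le C\alpha/H^3$ and $\operatorname{Lip}(\nabla f)\le C/H^3$. Along any segment of the strip with direction $(v,\eta)$, the second derivative of the exponent is almost everywhere at most
$$-\frac{2|v|^2}H-\alpha\eta^2+2\eta\nabla f\cdot v+\frac{C|v|^2}{H^2}\le|v|^2\Big(-\frac2H+\frac{|\nabla f|^2}\alpha+\frac C{H^2}\Big)\le0.$$
Thus $w$ is log-concave, and $w=1+O(1/H)$ on the strip.

Finally, $M_w(x,\theta)$ equals $\int w(x,y)\phi(y-\theta)dy$ times $\mu(\theta+f(x))-\theta$. The second factor vanishes at $\theta=q(x)$ and has derivative $O(\alpha)$. This proves (11).

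(B) Put $a=\sqrt H$, $H'=H+2L+1$ and $T=a(H'-a)=O(H^{3/2})$. We seek
$$w(x,y)=\mathbf 1\{-H\le y\le H'\}\,U\big(x-\alpha a(y-a)_+\big),\qquad U(x)=1+\int_0^xV.$$
The argument of $U$ is concave in $(x,y)$ and lies in $[-1,1]$ on the strip. So $w$ is a weight of the required form provided $0\le V\le2e^{-H}$.

For $|\theta|\le L$ and $0\le t\le T$, define
$$e(\theta)=\phi(H+\theta)-\phi(H'-\theta),\qquad D(\theta)=\phi(a-\theta)-\phi(H'-\theta),$$
$$\Psi(t,\theta)=\frac{\phi(a+t/a-\theta)-\phi(H'-\theta)}{D(\theta)}.$$
Write $U(x)-U(x-\alpha s)=\alpha\int_0^sV(x-\alpha t)dt$ and change the order of integration. This gives
$$M_w(x,\theta)=U(x)e(\theta)-\alpha D(\theta)\int_0^TV(x-\alpha t)\Psi(t,\theta)\,dt. \tag{12}$$
Set $q(x)=q(0)$ for $x<0$, and let $S(x)=e(q(x))/(\alpha D(q(x)))$. The condition $M_w(x,q(x))=0$ becomes the Volterra equation
$$I(x):=\int_0^TV(x-\alpha t)\Psi(t,q(x))\,dt=U(x)S(x),\qquad0\le x\le1. \tag{13}$$

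We record some uniform estimates as $H\to\infty$. In both $e$ and $D$ the subtracted term is at most half of the first. So both functions are positive, with logarithmic derivatives $O(H)$. It follows that
$$0<S\le\frac{2\phi(H-L)}{\alpha\phi(a+L)}\le e^{-H},\qquad \frac{\alpha|S'|}S\le\frac C{H^2},\qquad\frac{S(x-\alpha t)}{S(x)}\le2\quad(0\le t\le T).$$
Next, $\Psi(0,\theta)=1$, $\Psi(T,\theta)=0$, and
$$\frac{\phi(a+t/a-\theta)}{\phi(a-\theta)}=\exp\Big(-t\Big(1-\frac\theta a\Big)-\frac{t^2}{2a^2}\Big).$$
Hence $\int_0^T\Psi\,dt\to1$, $\int_0^T|\Psi+\Psi_t|dt\to0$ and $|\Psi_\theta|\le C$. Since $\alpha|q'|T=O(H^{-3/2})$, the function
$$J(t,x)=(\Psi+\Psi_t)(t,q(x))+\alpha q'(x)\Psi_\theta(t,q(x))$$
satisfies $\operatorname{ess\,sup}_x\int_0^T|J(t,x)|dt\to0$.

Write $V=Sf$. For $x<0$, fix $f=1/\int_0^T\Psi(t,q(0))dt=1+o(1)$, so that (13) holds at $x=0$. For bounded $f$ the function $I$ is Lipschitz, and almost everywhere
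$$I+\alpha I'=V+\int_0^TV(x-\alpha t)J(t,x)\,dt.$$
Therefore (13) is equivalent to $(1+\alpha\frac d{dx})(I-US)=0$, that is, to
$$f(x)=U(x)\Big(1+\frac{\alpha S'(x)}{S(x)}\Big)+\alpha V(x)-\frac1{S(x)}\int_0^TV(x-\alpha t)J(t,x)\,dt.$$
The right side is an affine map of $f\in L^\infty[0,1]$. By the estimates above, its linear part has norm $o(1)$ and its constant part is $1+o(1)$. It thus has a fixed point $f=1+o(1)$. This gives $0<V\le2e^{-H}$ and $M_w(x,q(x))=0$.

By (12), $|\partial_\theta M_w|\le CH\phi(H-L)+C\alpha Te^{-H}\le C\alpha$, which proves (11). $\square$

*Proof of Theorem 2* Take $H=\Gamma-C_3$. For any regression function bounded by $L$, the weights of Lemma 5 have $g_w=1+O(1/H)$ and $\gamma(w)\le H+C$. So $\gamma(w)\le\Gamma-1$ if $C_3$ is large.

If $\beta\ge d_*$, Lemma 5 applies to $q=r$ for large $\Gamma$, through (B) when $d=1$ and through (A) otherwise. Then $B_w=0$.

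If $\beta<d_*$, let $q$ be the convolution of $r$ with a smooth, even, compactly supported probability density of bandwidth $h$. Then $|q|\le L$ and $|q-r|\le Ch^\beta$. The left side of (B) when $d=1$, or of (A) when $d\ge2$, is at most $Ch^{\beta-d_*}$. So Lemma 5 applies with $h^{d_*-\beta}=C_4\alpha H^3$ for a large $C_4$. By (11),
$$|r_w-r|\le C\alpha h^\beta\le Ch^{d_*}\le\exp(-\kappa\Gamma^2+C\Gamma).\qquad\square$$

*Proof of Theorem 3* Let $P_n$ be the empirical measure and $P$ the law of $(X,Y)$. Put
$$\hat g_w(t)=P_n[wE_m(t,X)],\qquad \hat B_w(t)=P_n[w\,(Y-r(t))E_m(t,X)],$$
so that $\hat r-r=\hat B_W/\hat g_W$. Define the seminorm
$$\mathcal E(w)=\int_\Omega|\hat g_w-g_w|+\int_\Omega|\hat B_w-B_w|+|P_nw-Pw|.$$

(i) *Uniform approximation.* We show that there are random variables $\Delta_n=O_P(N_n^{-c})$ with
$$\mathcal E(w)\le\Delta_n\sup w\quad\text{for all weights }w. \tag{14}$$
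This is a localized form of the uniform law of large numbers for convex sets (Ranga Rao [13]). By integration over level sets, it suffices to treat $w=\mathbf 1_K$ with $K$ convex.

Divide $\Omega\times[-\log J,\log J]$ into $J^{d+1}$ congruent boxes $Q$, using $J$ equal intervals on each axis. At most $CJ^d$ boxes meet both $K$ and its complement, and each box has $P[(1+|Y|)\mathbf 1_Q]\le CJ^{-d-1}\log J$. Condition (i) gives $\mathcal E(f)\le C(P_n+P)[(1+|Y|)|f|]$ for bounded Borel $f$. Hence $\mathcal E(\mathbf 1_K)\le\Delta_n$, where
$$\Delta_n=\sum_Q\Big\{\mathcal E(\mathbf 1_Q)+C\big|(P_n-P)[(1+|Y|)\mathbf 1_Q]\big|\Big\}+\frac{C\log J}J+C(P_n+P)\big[(1+|Y|)\mathbf 1\{|Y|>\log J\}\big].$$

For $w=\mathbf 1_Q$, the variances of $\hat g_w(t)$ and $\hat B_w(t)$ are $O(2^{md}/n)$. Their biases are $O(2^{-m\min(\beta,1)})$, except when $t$ is within $C2^{-m}$ of the boundary of the base of $Q$. The exceptional set has measure $O(2^{-m})$, and the biases are bounded there. With $s=\min(\beta,1/2)$, it follows that
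$$E\Delta_n\le CJ^{d+1}N_n^{-s}+C(\log J)/J.$$
The choice $J=\lceil N_n^{s/(d+2)}\rceil$ proves (14).

(ii) *Part* (a). Normalize $W$ so that $P_nW=1$. Then $W\le\Gamma_n$. By (14), with probability tending to one, all the weights under consideration satisfy $PW\ge1/2$ and $\gamma(W)\le\Gamma_n+1$. Theorem 1 then gives
$$\int_\Omega|B_W|\ge\exp(-\kappa\Gamma_n^2-C\Gamma_n)=N_n^{-o(1)}.$$
Let $\zeta(t)$ be the integrand of $\mathcal L(\hat r)$. If $\zeta=1$, we have $|B_W|\le\Gamma_n$. If $\zeta<1$, we have $|\hat B_W|=\zeta|\hat g_W|$ and $g_W\le\Gamma_n$. In both cases,
$$|B_W|\le\Gamma_n\zeta+|\hat B_W-B_W|+|\hat g_W-g_W|.$$
Thus $\mathcal L(\hat r)\ge\Gamma_n^{-1}\int_\Omega|B_W|-\Delta_n$. The last term is negligible, and (a) follows.

(iii) *Part* (b). Suppose $g_W\ge1/2$. Considering separately the cases $|\hat g_W-g_W|>1/4$ and $|\hat g_W-g_W|\le1/4$ gives $\zeta\le4|\hat B_W|+4|\hat g_W-g_W|$. Therefore
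$$\mathcal L(\hat r)\le4\int_\Omega|B_W|+4\mathcal E(W). \tag{15}$$
In particular, the estimator with $W\equiv1$, set to zero where it is undefined, is consistent in the metric $\int\min(1,|\cdot|)$. From a fixed countable dense subset of $\Sigma(\beta,L)$, choose an element $\tilde r$ whose distance to this estimator is within $1/n$ of the infimum. Then $\int_\Omega|\tilde r-r|=o_P(1)$.

Let $W_n$ be the weight constructed for $\tilde r$ in the proof of Theorem 2, and let $q$ be the function used there. Since $\gamma(W_n)\le\Gamma-1$, (14) gives $P(\gamma_n(W_n)\le\Gamma)\to1$. By (11),
$$|B_{W_n}|\le C\alpha|r-\tilde r|+C\alpha|\tilde r-q|.$$
The last term is zero if $\beta\ge d_*$, and is at most $\exp(-\kappa\Gamma^2+C\Gamma)$ otherwise. Now (14) and (15) give (b). $\square$

## References

[1] Antoniadis, A., Gregoire, G., McKeague, I. W.: Wavelet methods for curve estimation. *J. Amer. Statist. Assoc.*, **89**, 1340–1353 (1994)

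[2] Lin, L.: Robust depth-weighted wavelet for nonparametric regression models. *Acta Math. Sin. (Engl. Ser.)*, **21**, 585–592 (2005)

[3] Zuo, Y., Cui, H., He, X.: On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.*, **32**, 167–188 (2004)

[4] Zuo, Y., Serfling, R.: Structural properties and convergence results for contours of sample statistical depth functions. *Ann. Statist.*, **28**, 483–499 (2000)

[5] Paindaveine, D., Van Bever, G.: From depth to local depth: a focus on centrality. *J. Amer. Statist. Assoc.*, **108**, 1105–1119 (2013)

[6] Hallin, M., Lu, Z., Paindaveine, D., Šiman, M.: Local bilinear multiple-output quantile/depth regression. *Bernoulli*, **21**, 1435–1466 (2015)

[7] Brown, L. D., Cai, T. T., Zhou, H. H.: Robust nonparametric estimation via wavelet median regression. *Ann. Statist.*, **36**, 2055–2084 (2008)

[8] Shulman, Y.: Robust local polynomial regression with similarity kernels. arXiv:2501.10729 (2025)

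[9] Chen, S., Koehler, F., Moitra, A., Yau, M.: Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157 (2020)

[10] Hampel, F. R.: The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, **69**, 383–393 (1974)

[11] Bárány, I., Larman, D. G.: Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **35**, 274–291 (1988)

[12] Hartman, P.: On functions representable as a difference of convex functions. *Pacific J. Math.*, **9**, 707–713 (1959)

[13] Ranga Rao, R.: Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, **33**, 659–680 (1962)
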